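# When Memory-Sharing Is Asymptotically Optimal: A Sharp Threshold for Random Requests from Libraries with Equally Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $K$ users and $L$ libraries. Each user independently requests one file from library $\ell$ according to a popularity distribution $p_\ell$. The numbers of users and of files per library grow, and each cache holds a fixed fraction $\mu$ of the data. Suppose the libraries have equally many files, comparable file sizes, and normalized log-popularities with bounded second moment. We prove that memory-sharing asymptotically minimizes the expected rate for all $\mu$ if and only if
$$\sum_\ell D(u\|p_\ell)\le \ln K+o(L),$$
where $u$ is the uniform distribution. This holds over all codes, linear or not.

We then allow unequal numbers of files, with finitely many classes of files. Here we determine the exact limiting tradeoff under linear placement. We also prove, for arbitrary codes, the large-network limit of the conjecture of Sahraei and Gastpar that memory-sharing is optimal, provided the optimal allocation caches at least half of every library.

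## I. Introduction

A content delivery network usually carries the catalogues of several providers. It can give each provider a private share of every cache and serve the providers separately, which is called memory-sharing. It can also apply coded caching [1] to all catalogues jointly. The first design is much easier to operate, so one would like to know when it costs nothing.

Sahraei and Gastpar [2] showed that memory-sharing minimizes the worst-case rate when the libraries have equally many files, and conjectured the same for unequal numbers. Their converse uses requests in which each user asks for the same index in every library. Under independent random requests, a user behaves in this way with probability exponentially small in the number of libraries. Their theorem therefore leaves open whether separation is harmless for the requests that actually occur.

In this work we answer that question for large networks. Call $D(u\|p_\ell)$ the *skewness* of library $\ell$. Our main result, Theorem 4, concerns libraries with equally many files that satisfy the regularity condition (3).

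- If the total skewness is at most $\ln K+o(L)$, no code asymptotically beats memory-sharing.
- If it exceeds $\ln K$ by an amount proportional to $L$, joint coding is strictly better at every cache fraction in $[1/2,1)$.

The codes are unrestricted, although the optimal single-library rate is unknown. Below the threshold, the population always contains a few users whose requests look uniform in nearly all libraries, and these users force the worst-case rate. Above it no such users exist, and a joint code can favor popular files.

For networks with finitely many classes of files, Theorem 6 gives the exact limiting rate on both sides of the threshold, under linear placement and arbitrary delivery. Theorem 5 is a converse for arbitrary codes. It proves the conjectured optimality of memory-sharing in the large-network limit when every library is at least half cached.

The two extreme values of $L$ have been studied before. For $L=1$, the rate is known within a constant factor for arbitrary popularity [3], and within a factor of about two for worst-case or uniform requests [4]. The file selection network of Lim, Wang and Gastpar [5] corresponds to $L\to\infty$ with $K$ fixed, and is characterized within a factor of four for uniform requests. Also close to our work are the order-optimality results for multiple random requests [6] and for multi-level popularity [7]. Bounds with a constant-factor gap cannot locate the point at which a gain begins.

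Section II gives an example and Section III states the problem. Section IV contains the general bounds, and Section V proves the optimality results.

## II. Motivating Example

Consider $L$ libraries of the same kind. In each, half of the files share probability $9/10$ and the other half share probability $1/10$. Each cache holds half of the data. The numbers of users and files are large.

If a library is served alone, many users request its unpopular files, and the popularity is of no use. The optimal memory-sharing rate tends to $1$.

Now let $x$ be the largest share of unpopular files in any one user's request, capped at $1/2$. If $(\ln K)/L\to\kappa$, then $x$ tends to the largest number in $[1/10,1/2]$ satisfying
$$x\ln(10x)+(1-x)\ln\frac{10(1-x)}{9}\le\kappa .$$
Cache the two halves in the proportion $\sqrt{1-x}:\sqrt x$ and code across libraries during delivery. The resulting rate is
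$$2\sqrt{x(1-x)} .$$
It equals $1$ when $L\le \ln K/\ln(5/3)$, and decreases to $3/5$ as $L/\ln K\to\infty$. The number $\ln(5/3)$ is the skewness of one library. We will see that no code has a gain before this point, and that the whole curve is optimal under linear placement.

## III. Statement of the Problem

Library $\ell\in[L]$ has $N_\ell$ files of $\alpha_\ell F$ bits, where $\sum_\ell\alpha_\ell=1$. All bits are independent and uniform. Put $N=\sum_\ell\alpha_\ell N_\ell$. User $k\in[K]$ stores a function $Z_k$ of the files, of $\mu NF$ bits, where $0<\mu<1$. The placement is *linear* if every $Z_k$ is a binary linear function of the file bits. This includes uncoded placement and does not restrict delivery or decoding.

User $k$ requests $d_k=(d_{k,1},\dots,d_{k,L})$. These vectors are independent with law $P=p_1\times\dots\times p_L$, and every file has positive probability. Given $d=(d_1,\dots,d_K)$, the server broadcasts $R_dF$ bits. For every $d$, each user must recover its $L$ files from its cache, the broadcast and $d$, with error probability vanishing as $F\to\infty$.

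Let $R^*(\mu)$ be the infimum of $\mathbb E R_d$, and let $R_{\rm lin}(\mu)$ be the infimum under linear placement. Let $R^*_\ell$ be the tradeoff of library $\ell$ alone, with its file size normalized to one. The memory-sharing rate is
$$R_{\rm ms}(\mu)=\inf\Big\{\sum_\ell\alpha_\ell R_\ell^*(\mu_\ell):\ \sum_\ell\alpha_\ell N_\ell\mu_\ell\le\mu N\Big\}.$$

We consider sequences of networks in which $K,N\to\infty$ at arbitrary relative speeds. The number $L$ may be fixed or may vary. For each network we first let $F\to\infty$. We therefore divide lengths, dimensions and entropies by $F$, and omit the vanishing Fano and rounding terms.

Random choices made in the proofs are independent of the files. Entropies are computed with these choices fixed and are then averaged. Divergences are in nats, and we write
$$\varphi(\theta)=\frac{1-\theta}{\theta}.$$

## IV. General Results: Achievability and Converse Bounds

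### A. Achievability

We use the decentralized scheme of [8] at several caching levels. A bit cached at a high level may be delivered together with bits of a lower level from any library. Delivery across levels also appears, for two files, in [9].

A *profile* is a finitely supported probability distribution $\nu$ on $(0,1]$. Write $\bar\nu$ for its mean, and put
$$b_\nu(\theta)=\sum_{\theta'<\theta}(1-\theta')\,\nu(\theta').$$

**Theorem 1.** *Give file $n$ of library $\ell$ a profile $\nu(\ell,n)$, with $\sum_{\ell,n}\alpha_\ell\,\bar\nu(\ell,n)\le\mu N$. Then an uncoded placement achieves, for every $d$,*
$$R_d=\int_0^\infty\max_{k}\sum_\ell\alpha_\ell\, b_{\nu(\ell,d_{k,\ell})}(\theta)\,\frac{d\theta}{\theta^2}.\tag{1}$$

*Proof.* Let $\theta_1<\dots<\theta_m$ be the levels in use. Split each file among the levels according to its profile. Split its level-$\theta$ part into pieces indexed by $T\subseteq[K]$, of relative size $\theta^{|T|}(1-\theta)^{K-|T|}$. The users in $T$ store piece $T$. This meets the memory constraint.

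The sum in (1) is the amount that user $k$ requests and lacks at levels below $\theta$. Let $c_i$ be the jump of the maximum at $\theta_i$. Give every user slots of capacities $c_1,\dots,c_m$. Fill the slots in order with its missing bits, lowest level first. When a level is split between slots, split all its pieces in the same proportion. A user lacks at most $c_1+\dots+c_i$ at levels up to $\theta_i$, so slot $i$ receives only bits of level at least $\theta_i$.

Among the level-$\theta$ bits that user $k$ lacks, the set of holders is distributed as an independent selection from the other users with probability $\theta$. By subdividing the pieces, we can disregard each holder independently with probability $1-\theta_i/\theta$. Slot $i$ of user $k$ then consists of pieces indexed by $T\subseteq[K]\setminus\{k\}$. Piece $T$ is known to the users in $T$ and has size at most $c_i\theta_i^{|T|}(1-\theta_i)^{K-1-|T|}$.

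For each nonempty $S\subseteq[K]$, broadcast the zero-padded sum, over $k\in S$, of piece $S\setminus\{k\}$ of user $k$. Every user decodes its slot, and the total length is at most $c_i/\theta_i$. Finally, $\sum_i c_i/\theta_i$ equals (1). ∎

In particular, the single level $\mu$ gives the rate $\varphi(\mu)$ of [8].

### B. Converse

A code designed for the law $P$ must also serve a few users whose requests follow another law, provided the population is large enough to hide them.

Call a sequence of laws $Q$ on request vectors *attainable* if $Q(e)/P(e)=o(K)$ in probability for $e\sim Q$. By Chebyshev's inequality, it suffices that for some fixed $\eta>0$,
$$D(Q\|P)\le(1-\eta)\ln K,\qquad \operatorname{Var}_Q\ln\frac QP=O(\ln K).\tag{2}$$
The truncation argument below is the one used in resolvability [10] and importance sampling [11].

**Theorem 2.** *Fix $k$, and let $Q^i=\prod_\ell q^i_\ell$, $i\in[k]$, be attainable. Let $J$ be a uniformly random ordered $k$-tuple of distinct users. Give these users random requests that are independent of $J$ and independent across libraries. Suppose their joint law in library $\ell$ is within total variation distance $\delta_\ell$ of $q_\ell^1\times\dots\times q_\ell^k$.*

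*Then, with the caches of any code of expected rate $R$, these users can be served by a message of expected length at most*
$$R+k\sum_\ell\alpha_\ell\delta_\ell+o(1).$$
*The term $o(1)$ depends on neither the code nor the cache size.*

*Proof.* Couple the requests, independently in each library, with fictitious requests of law $\prod_i q_\ell^i$. The two differ in library $\ell$ with probability at most $\delta_\ell$. Give all other users independent fictitious requests of law $P$, and call the resulting matrix $\tilde d$.

We claim that the law of $\tilde d$ is within $o(1)$ of $P^K$ in total variation. Generate $J$ by choosing $k$ random disjoint sets of $m=\lfloor K/k\rfloor$ users, and then one random user from each set. Given the sets, the requests of different sets are independent. With respect to $P^m$, those of set $i$ have density
$$\Lambda=\frac1m\sum_{j\in\text{set }i} w(\tilde d_j),\qquad w=Q^i/P .$$
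Fix $\eta>0$, and obtain $\Lambda'$ by deleting the terms with $w>\eta K$. Under $P^m$, the variable $\Lambda'$ has mean $1-o(1)$ and variance at most $\eta K/m$. The total variation distance for this set is therefore
$$\mathbb E(1-\Lambda)^+\le\mathbb E(1-\Lambda')^+\le o(1)+\sqrt{\eta K/m}.$$
Summing over the sets and letting $\eta\to0$ proves the claim.

If $R_{\tilde d}\le k$, send the broadcast for $\tilde d$. Otherwise send the fictitious requests of the $k$ users uncoded. By the claim, the expected length is
$$\mathbb E\min(R_{\tilde d},k)\le R+o(1).$$
In each library where the coupling failed, also send the $k$ true requests uncoded. This adds at most $k\sum_\ell\alpha_\ell\delta_\ell$. ∎

## V. Optimality Results

### A. Libraries with Equal Number of Files

We first show that the single-library rate has a limit, however $K$ and $N$ grow. For $k\le N$, let $r_{k,N}(\mu)$ be the optimal worst-case rate for $k$ users and $N$ files when only pairwise distinct requests must be served. As a function of $\mu\ge0$ it is finite, nonincreasing and, by time-sharing, convex. Put
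$$r(\mu)=\sup_{k\le N}r_{k,N}(\mu)\le\varphi(\mu).$$

**Theorem 3.** *For all $K$ and $N$, the optimal worst-case single-library rate, with repeated requests allowed, is at most $r(\mu)$. Moreover, $r_{k,N}(\mu)\to r(\mu)$ as $k,N\to\infty$ with $k\le N$.*

*Proof.* Split every file into $K$ pieces and use a code for $K$ users, $KN$ files and distinct requests. In round $i\in[K]$, user $j$ asks for piece $i+j \pmod K$ of its file. The requests in each round are distinct, so the rate is at most $r_{K,KN}(\mu)$.

For the limit, fix $k_0\le N_0$. Let $k\ge k_0$ and $m=\lfloor N/N_0\rfloor$. Given a code for $(k,N)$, form $N_0$ long files by concatenating groups of $m$ files. Fix the leftover files to values for which all error probabilities remain small. Distinct requests for long files can be served in $m$ rounds, so
$$r_{k,N}(\mu)\ge r_{k_0,N_0}\Big(\frac{\mu N}{mN_0}\Big).$$
By continuity, the right side tends to $r_{k_0,N_0}(\mu)$ as $N\to\infty$. Take the supremum over $(k_0,N_0)$. ∎

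Yu, Maddah-Ali and Avestimehr [4, Lemma 4] proved that, for fixed $K$ and integer $t\ge(K-3)/2$, the optimal worst-case rate at $\mu=t/K$ tends to $(K-t)/(t+1)$ as $N\to\infty$. Taking $t=\lceil K\mu\rceil$ and $K\to\infty$ gives
$$r(\mu)=\varphi(\mu)\qquad\text{for }\mu\ge1/2 .$$

Now let $N_\ell=N$ for all $\ell$. Put $\iota_\ell(n)=-\ln(Np_\ell(n))$, so that the skewness is $D_\ell=D(u\|p_\ell)=\mathbb E_u\,\iota_\ell$. We assume that, for a constant $B$ and all $\ell$,
$$\frac1{BL}\le\alpha_\ell\le\frac BL,\qquad \mathbb E_u\,\iota_\ell^2\le B^2 .\tag{3}$$

**Theorem 4.** *Assume $N_\ell=N$ and (3), let $K,N\to\infty$, and put*
$$\Delta=\frac1L\Big(\sum_\ell D_\ell-\ln K\Big)^+ .$$
*For every $\mu\in(0,1)$ the following hold.*

1. *$R_{\rm ms}(\mu)\to r(\mu)$.*
2. *If $\Delta\to0$, then $R^*(\mu)\to r(\mu)$.*
3. *If $\liminf\Delta>0$, then $\limsup R^*(\mu)<\varphi(\mu)$. In particular, joint coding has a nonvanishing gain whenever $\mu\ge1/2$.*

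*Consequently, $R_{\rm ms}(\mu)-R^*(\mu)\to0$ for all $\mu$ if and only if $\Delta\to0$.*

*Proof.* Theorem 3 gives $R^*(\mu)\le R_{\rm ms}(\mu)\le r(\mu)$.

For the lower bounds we randomize the concatenation argument of [2]. Fix $k$ and an attainable law $Q=\prod_\ell q_\ell$. Order each library independently at random, and concatenate the $n$th files of all libraries into one file.

Let $k$ random users make any fixed distinct requests for concatenated files. In each library they then request a uniformly random tuple of distinct files, independently across libraries. Theorem 2 applies with $\delta_\ell\le k^2/N+k\,\mathrm{TV}(q_\ell,u)$. Time-sharing over the users and the orderings gives a single-library code. Hence
$$R^*(\mu)\ge r_{k,N}(\mu)-k^2\sum_\ell\alpha_\ell\,\mathrm{TV}(q_\ell,u)-o(1),\tag{4}$$
uniformly in $\mu$.

*Part 1.* For one library alone, $u$ is attainable by (2) and (3). Thus (4) gives $R_\ell^*(\mu_\ell)\ge r_{k,N}(\mu_\ell)-o(1)$, uniformly in $\ell$ and $\mu_\ell$. Convexity yields $R_{\rm ms}(\mu)\ge r_{k,N}(\mu)-o(1)$. Now let $k\to\infty$ and use Theorem 3.

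*Part 2.* Fix $\eta\in(0,1/2)$ and let $H=\{\ell:D_\ell>\eta\}$. Choose a maximal set $S\subseteq H$ with
$$\sum_{\ell\in S}D_\ell\le(1-\eta^2)\ln K .$$
Set $q_\ell=u$ on $S$ and $q_\ell=p_\ell$ elsewhere. Since $|S|\le(\ln K)/\eta$, condition (2) holds.

Suppose $S\ne H$. As $D_\ell\le B$, we have $BL\ge\frac12\ln K$, and maximality gives
$$\eta\,|H\setminus S|\le\sum_{\ell\notin S}D_\ell\le L\Delta+\eta^2\ln K+B\le L\big(2B\eta^2+o(1)\big).$$
So the libraries in $H\setminus S$ have total weight at most $2B^2\eta+o(1)$. Outside $H$, Pinsker's inequality gives $\mathrm{TV}(p_\ell,u)\le\sqrt\eta$. By (4),
$$R^*(\mu)\ge r_{k,N}(\mu)-k^2\big(\sqrt\eta+2B^2\eta\big)-o(1).$$
Let $\eta\to0$ and then $k\to\infty$.

*Part 3.* Let $\tilde\iota_\ell$ be $\iota_\ell$ clipped to $[-T,T]$. Then
$$\mathbb E_u\,\tilde\iota_\ell\ge D_\ell-B^2/T,\qquad \mathbb E_{p_\ell}e^{\tilde\iota_\ell}\le1+e^{-T}.$$
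Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$\mathbb E\max_k\sum_\ell\tilde\iota_\ell(d_{k,\ell})\le\ln K+Le^{-T}.$$
Define
$$g_\ell(n)=\frac12+\frac{\tilde\iota_\ell(n)-\mathbb E_u\tilde\iota_\ell}{4TBL\alpha_\ell}\in[0,1],\qquad G=\max_k\sum_\ell\alpha_\ell\, g_\ell(d_{k,\ell}).$$
For a large fixed $T$, there is a constant $\gamma>0$ such that eventually
$$\mathbb EG\le\frac12-\frac{\Delta-B^2/T-e^{-T}}{4TB}\le\frac12-\gamma .$$

Choose $0<\eta<\min(\mu,\,1-\mu,\,2\gamma\mu)$. Put a fraction $g_\ell(n)$ of each file at level $\mu-\eta$ and the rest at level $\mu+\eta$. Since $\mathbb E_ug_\ell=1/2$, the memory constraint holds.

For every $\theta$, the user attaining $G$ also attains the maximum in (1). Hence $R_d=G\varphi(\mu-\eta)+(1-G)\varphi(\mu+\eta)$, and
$$\mathbb ER_d\le\frac{\mu-2\gamma\eta}{\mu^2-\eta^2}-1<\varphi(\mu).$$

The final equivalence follows from Parts 1 and 2, and from Part 3 applied to a subsequence. ∎

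For example, Zipf popularity with a fixed exponent $s\in(0,1)$ satisfies the moment condition in (3). Its skewness tends to $-\ln(1-s)-s$. For $s=0.8$ the threshold is at about $1.24\ln K$ libraries. For uniform popularity there is no asymptotic gain, whatever the number of libraries.

### B. Libraries with Arbitrary Number of Files

A *class network* has finitely many library types $\tau$. There are $\beta_\tau L$ libraries of type $\tau$, with files of size $\omega_\tau/(\beta_\tau L)$. Each type has finitely many classes of its own. In every library of type $\tau$, class $c$ consists of $a_cN/\omega_\tau$ equally popular files with total probability $\pi_c$. Thus class $c$ has total volume $a_cN$.

All these constants are positive and fixed, with $\sum\beta_\tau=\sum\omega_\tau=\sum a_c=1$. We let $K,N\to\infty$ and $(\ln K)/L\to\kappa\in[0,\infty]$.

Write $\tau(c)$ for the type of class $c$. Let $\rho$ range over the vectors that form a probability distribution on the classes of each type, and define
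$$\mathcal Q=\Big\{q:\ q_c=\omega_{\tau(c)}\rho_c,\quad \sum_c\beta_{\tau(c)}\,\rho_c\ln\frac{\rho_c}{\pi_c}\le\kappa\Big\}.$$
A vector $q\in\mathcal Q$ describes how one user's request may divide among the classes.

Order the files of each class in each library independently at random. A *$q$-block of volume $t$* contains $t\rho_c$ files of class $c$, at prescribed positions, in each library of type $\tau(c)$. Its class-$c$ volume is $tq_c$. Rounding changes volumes by $O(1)=o(N)$ and is ignored.

**Lemma 1.** *Fix $k$, $\varepsilon>0$ and $q^1,\dots,q^k\in\mathcal Q$, and let $t=\varepsilon N$. Choose $k$ random distinct users, and let the $i$th request a $q^i$-block of volume $t$. The blocks may overlap or coincide. With the caches of a code of expected rate $R$, these users can be served by a message of expected length at most $t(R+o(1))$.*

*Proof.* Use $t$ rounds. Independently for each user and library, list the $t$ wanted files in random order and request one per round.

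In a given round the requests are independent across libraries. Within a library, their classes are independent with laws $\rho^i$, and their joint law is invariant under permutations inside each class. Two of them coincide with probability $O(1/N)$. Their law is therefore within $O(1/N)$ of the product law in which user $i$ draws a class from $\rho^i$ and then a uniform file of that class.

If $\kappa=0$, then $\rho^i=\pi$ and this law is attainable. If $\kappa>0$, then $L=O(\ln K)$, and replacing $\rho^i$ by $(1-\eta)\rho^i+\eta\pi$ gives a law satisfying (2), with $\eta/2$ in place of $\eta$. The replacement adds at most $k\eta$ to each $\delta_\ell$. Apply Theorem 2 in each round and let $\eta\to0$. ∎

For a positive vector $q$, the minimum of $\sum_cq_c\varphi(\theta_c)$ subject to $\sum_ca_c\theta_c=\mu$ and $0<\theta_c\le1$ is attained at
$$\theta_c=\min\Big\{1,\sqrt{q_c/(\lambda a_c)}\Big\}\tag{5}$$
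for a suitable $\lambda>0$. This square-root allocation is familiar from [7]. The next theorem extends the large-cache converse of [4] to several classes. Its proof first reveals a suitably chosen amount of each class, so that a single inequality is tight for all classes at once.

**Theorem 5.** *In a class network, let $q\in\mathcal Q$ be positive, and suppose all levels (5) are at least $1/2$. Then, over arbitrary codes,*
$$\liminf R^*(\mu)\ge\sum_cq_c\,\varphi(\theta_c).$$

*Proof.* Consider a code of expected rate $R$. Write $\varphi_c=\varphi(\theta_c)\le1$. Fix a large integer $n$, and set
$$t=\frac{4N}{\lambda n},\qquad m_c=(\lfloor n\varphi_c\rfloor-1)^+,\qquad m=\max_c m_c\le n .$$
By (5), $4q_c\varphi_c/\lambda=4\theta_c(1-\theta_c)a_c\le a_c$. Hence $(m_c+1)tq_c\le a_cN$ for large $n$.

Let $E$ be the $q$-block of volume $t$ in the first positions. For $j\ge0$, let $S_j$ contain all files except those in the last positions of each class $c$, of volume $tq_c(m_c-j)^+$. Then $E\subseteq S_0$, and $S_j$ is the whole database $W$ for $j\ge m$. Each $S_j\setminus S_{j-1}$ lies in a $q$-block of volume $t$.

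Choose random distinct users, indexed by $j=-n,\dots,m-1$. By Lemma 1 there are messages $X_1,\dots,X_n$, each of expected length at most $t(R+o(1))$, such that $X_i$ gives user $j$

- the block $E$, if $j+i\le0$;
- the set $S_{j+i}\setminus S_{j+i-1}$, if $j+i\ge1$.

Write $X^i=(X_1,\dots,X_i)$. For $j+i\ge1$, decodability gives
$$H(Z_j|S_{j+i-1},X^{i-1})\ge H(S_{j+i}|S_{j+i-1},X^i)+H(Z_j|S_{j+i},X^i).$$
Sum over all such pairs. The cache terms telescope in $i$ and the file terms telescope in $j$, so
$$\sum_{i=1}^nH(W|S_0,X^i)\le\sum_{j=0}^{m-1}H(Z_j|S_j)+\sum_{i=1}^nH(Z_{-i}|S_0,X^i).$$
Equivalently,
$$\sum_{i=1}^nH(W|S_0,X^i,Z_{-i})\le\sum_{j=0}^{m-1}H(Z_j|S_j).$$
User $-i$ decodes $E$ from each $X_h$ with $h\le i$. Hence $H(X_h|Z_{-i},S_0)\le H(X_h)-H(E|Z_{-i})$. Let $Z$ be the cache of a random user and $z_j=\mathbb EH(Z|S_j)$. Taking expectations, we obtain
$$n\Big(t\sum_cq_cm_c-z_0\Big)-\binom{n+1}2\Big(t(R+o(1))-\mathbb EH(E|Z)\Big)\le\sum_{j=0}^{m-1}z_j.\tag{6}$$

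Let $\sigma_c\in[0,1]$ be the expected average of $I(W_e;Z|E)/H(W_e)$ over the files $W_e$ of class $c$ outside $E$. Since the files are independent, $I(W_e;Z|A)$ is nondecreasing in the set $A$ of other files. The chain rule and the exchangeability of positions within a class of a library therefore give
$$\mathbb EH(E|Z)\ge t\sum_cq_c(1-\sigma_c),\qquad z_j\le s+t\sum_c\sigma_cq_c(m_c-j)^+,$$
where $s=\mu N-\sum_c\sigma_c(a_cN-tq_c)$. Taking $j=m$ shows that $s\ge0$.

Substitute these bounds in (6) and divide by $t\binom{n+1}2$. The coefficient of $s$ becomes
$$\frac{n+m}{t\binom{n+1}2}\le\frac4{nt}=\frac\lambda N .$$
This step uses $m\le n$, which is where the levels must be at least $1/2$. Up to errors $O(1/n)+o(1)$, we get
$$\begin{aligned}
R&\ge\sum_cq_c\big[(1-\sigma_c)(1+2\varphi_c)-\sigma_c\varphi_c^2\big]-\lambda\Big(\mu-\sum_ca_c\sigma_c\Big)\\
&=\sum_cq_c\Big(\frac2{\theta_c}-1\Big)-\sum_c\sigma_c\Big(\frac{q_c}{\theta_c^2}-\lambda a_c\Big)-\lambda\mu .
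\end{aligned}$$
By (5), the factor multiplying $\sigma_c$ is nonnegative, and it is zero unless $\theta_c=1$. We may therefore replace $\sigma_c$ by $\theta_c$, which leaves $\sum_cq_c\varphi(\theta_c)$. Let $n\to\infty$. ∎

**Corollary 1.** *Fix $L$ libraries with file sizes $\alpha_\ell$ and $N_\ell=n_\ell N$ files, and let $K,N\to\infty$. Let $\theta_\ell=\min\{1,(\lambda n_\ell)^{-1/2}\}$, where $\sum_\ell\alpha_\ell n_\ell\theta_\ell=\mu$. If every $\theta_\ell\ge1/2$, the optimal worst-case rate over arbitrary codes tends to $\sum_\ell\alpha_\ell\varphi(\theta_\ell)$. Memory-sharing attains this limit.*

*Proof.* Memory-sharing with the scheme of [8] achieves this rate for every request. The worst-case rate is at least the expected rate under uniform requests. Apply Theorem 5 with one type and one class per library, for which $\mathcal Q=\{\alpha\}$. ∎

We now turn to linear placement, where every cache size can be treated. We identify a space of binary linear forms with the random vector of its values. Its entropy then equals its dimension.

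The first half of the next proof establishes a finite-group Brascamp–Lieb inequality (see [12]), by a doubling argument of the kind used in [13].

**Lemma 2.** *Let $\Omega$ be a space of linear forms, and let $0\le\theta\le1$. Let $Z$ be a random subspace with $\mathbb E\dim(Z\cap A)\le\theta\dim A$ for every subspace $A\subseteq\Omega$. For independent copies $Z_1,\dots,Z_g$ of $Z$, put*
$$\xi=\max_A\Big[\frac1g\sum_j\dim(Z_j\cap A)-\theta\dim A\Big].$$
*Then $\mathbb E\xi\le3\dim\Omega/\sqrt g$. Moreover, for every realization of the subspaces and every discrete random variable $Y$,*
$$\frac1g\sum_jI(Y;Z_j)\le\theta\, I(Y;\Omega)+\xi .\tag{7}$$

*Proof.* Let $T$ be a vector of values of $\Omega$ with an arbitrary law, and put
$$\Phi(T)=\theta H(T)-\frac1g\sum_jH(Z_j(T)).$$
Among the maximizers of $\Phi$, choose one of greatest entropy, and let $T'$ be an independent copy. For every linear map $\psi$,
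$$2H(\psi T)\ge H(\psi(T+T'))+H(\psi T|T+T'),$$
with equality for the identity map. Hence $2\Phi(T)\le\Phi(T+T')+\max\Phi$, so $T+T'$ is also a maximizer.

It follows that $H(T+T')\le H(T)=H(T+T'|T')$. Thus $T+T'$ is independent of $T'$, which forces $T$ to be uniform on an affine subspace.

Such a law fixes the forms in some subspace $A$. Relative to the uniform law, it lowers $H(\Omega)$ by $\dim A$ and $H(Z_j)$ by $\dim(Z_j\cap A)$. So $\max\Phi$ exceeds the value at the uniform law by at most $\xi$. Applying this to each conditional law given $Y$ and averaging proves (7).

To bound $\mathbb E\xi$, put $f_x(A)=\sum_j\dim(Z_j\cap A)-x\dim A$. This function is supermodular, so it has a largest maximizer $A_x$. Define $A_x^j$ in the same way with the $j$th term omitted.

Suppose $f$ and $f'$ are supermodular and $f'-f$ is nondecreasing. Then their largest maximizers satisfy $A\subseteq A'$, because
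$$f'(A+A')-f'(A')\ge f'(A)-f'(A\cap A')\ge f(A)-f(A\cap A')\ge0 .$$
Both $\dim(Z_j\cap A)$ and $\dim A-\dim(Z_j\cap A)$ are nondecreasing in $A$. Therefore
$$A_x\subseteq A^j_{x-1}\subseteq A_{x-1}.$$
Since $A^j_{x-1}$ is independent of $Z_j$, we get $\mathbb E\dim(Z_j\cap A_x)\le\theta\,\mathbb E\dim A_{x-1}$. For $x\ge g\theta$ this gives
$$\mathbb E\max f_x\le g\,\mathbb E(\dim A_{x-1}-\dim A_x).$$
Sum over $x=g\theta+1,\dots,g\theta+\lceil\sqrt g\rceil$. One of these values satisfies $\mathbb E\max f_x\le\sqrt g\,\dim\Omega$. The bound follows, since $g\xi=\max f_{g\theta}\le\max f_x+\lceil\sqrt g\rceil\dim\Omega$. ∎

**Theorem 6.** *In a class network, for every $\mu\in(0,1)$, the rate $R_{\rm lin}(\mu)$ tends to*
$$\mathcal R(\mu)=\inf_{(\nu_c)}\ \int_0^\infty\max_{q\in\mathcal Q}\sum_cq_c\,b_{\nu_c}(\theta)\,\frac{d\theta}{\theta^2},\tag{8}$$
*where the infimum is over profiles with $\sum_ca_c\bar\nu_c\le\mu$. Uncoded placement attains this limit.*

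*Proof.* *Achievability.* Apply Theorem 1 with profile $\nu_c$ on class $c$. Fix $\theta$, and let $Q$ be the law of the request of a user attaining the maximum in (1). Then $Q\le KP$, so $D(Q\|P)\le\ln K$.

Let $\rho$ be the class marginals of $Q$, averaged over the libraries of each type. Since $P$ is a product law, superadditivity, data processing and convexity of the divergence give
$$\sum_c\beta_{\tau(c)}\rho_c\ln\frac{\rho_c}{\pi_c}\le\frac{\ln K}L .$$
The expected maximum in (1) equals $\sum_c\omega_{\tau(c)}\rho_c\,b_{\nu_c}(\theta)$. By compactness, its upper limit is at most the maximum in (8). The integrand is a step function with finitely many fixed breakpoints, so $\limsup R_{\rm lin}(\mu)\le\mathcal R(\mu)$.

*Converse.* Consider codes with linear placement and expected rate $R$. We may assume $R\le1/\mu$. We first extract profiles from the caches.

Let $V$ be the space of all linear forms in the files, and put $z(A)=\frac1K\sum_k\dim(Z_k\cap A)$. Starting from $V_0=0$, choose $V_s\supsetneq V_{s-1}$ to maximize
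$$\theta_s=\frac{z(V_s)-z(V_{s-1})}{\dim(V_s/V_{s-1})},$$
until $V_m=V$. This is the construction of Harder and Narasimhan [14]. It gives $1\ge\theta_1\ge\dots\ge\theta_m\ge0$ and
$$\sum_s\theta_s\dim(V_s/V_{s-1})=z(V)\le\mu N .$$

List all files in a fixed order, and put $h_e(s)=H(W_e|W_{<e},V_s)$. Define
$$v_{cs}=\frac1{a_cN}\sum_{e\in\text{class }c}\big(h_e(s-1)-h_e(s)\big)\ge0 .$$
Then $\sum_sv_{cs}=1$. Since $\sum_eh_e(s)=N-\dim V_s$, we also have $\sum_{c,s}a_cv_{cs}\theta_s\le\mu$.

For a uniformly random user $k$, the image of $Z_k\cap V_s$ in $V_s/V_{s-1}$ satisfies the hypothesis of Lemma 2 with parameter $\theta_s$. In addition, $Z_k\cap V_s$ is independent of $V_{s-1}$ given $Z_k\cap V_{s-1}$. So for any function $Y$ of the files, the chain rule gives
$$I(Y;Z_k|V_i)\le\sum_{s>i}I(Y;Z_k\cap V_s|V_{s-1}).$$
Let $G$ be a random group of $g$ distinct users, and apply Lemma 2 in each quotient. For all $Y$ and $i$,
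$$\frac1g\sum_{k\in G}I(Y;Z_k|V_i)\le\sum_{s>i}\theta_s\,I(Y;V_s|V_{s-1})+\xi_G ,\tag{9}$$
where $\mathbb E\xi_G\le(3/\sqrt g+g^2/K)N$. The term $g^2/K$ accounts for sampling without replacement.

Next we choose the requests. Fix $\gamma\in(0,1)$ and a finite set $\mathcal Q'\subseteq\mathcal Q$ that is $\gamma^2$-dense in $\ell_1$. Fix integers $n$ and $g$, and put $\varepsilon=\min_ca_c/n$ and $t=\varepsilon N$.

For each $q\in\mathcal Q'$, take $n$ disjoint $q$-blocks of volume $t$. Assign each block $E_G$ to its own random group $G$ of $g$ users, all of whom request it. By Lemma 1, one message $X$ serves all groups. Put $x_s=\mathbb EI(X;V_s|V_{s-1})/t$, so that
$$\sum_sx_s\le R+o(1).$$

For a group $G$, let $Y=(X,E_G)$ and $y_G(i)=H(E_G|X,V_i)$. Each member of $G$ decodes $E_G$, so
$$I(Y;Z_k|V_i)\ge H(Y|V_i)-H(X|V_i)=y_G(i).$$
Also,
$$I(Y;V_s|V_{s-1})=I(X;V_s|V_{s-1})+y_G(s-1)-y_G(s).$$
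Since $y_G(m)=0$, inequality (9) becomes
$$\sum_{s>i}(1-\theta_s)\big(y_G(s-1)-y_G(s)\big)\le\sum_{s>i}\theta_s\,I(X;V_s|V_{s-1})+\xi_G .\tag{10}$$
By summation by parts, the left side is a combination of $y_G(i),\dots,y_G(m-1)$ with nonnegative coefficients whose sum is at most one.

Fix $q\in\mathcal Q'$, and let $U$ be the union of its $n$ blocks. Summing over its groups,
$$\sum_Gy_G(j)\ge H(U|V_j)-H(X)\ge\sum_{e\in U}h_e(j)-H(X).$$
A class-$c$ file lies in $U$ with probability $ntq_c/(a_cN)$. Thus
$$\frac1{nt}\sum_G\mathbb E\,y_G(j)\ge\sum_cq_c\sum_{s>j}v_{cs}-\frac{R+o(1)}n .$$
Average (10) over these groups and substitute. For every $i$,
$$\sum_{s>i}\theta_sx_s\ge\sum_cq_c\sum_{s>i}(1-\theta_s)v_{cs}-\frac Rn-\frac3{\varepsilon\sqrt g}-o(1).$$
Choose $n$ and then $g$ so that the error is eventually below $\gamma^2$.

Let $\nu_c$ put mass $v_{cs}$ at the level $\max(\theta_s,\gamma)$. These profiles use memory at most $\mu+\gamma$. For every $\theta>\gamma$, the last inequality and the density of $\mathcal Q'$ give
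$$\sum_{s:\,\theta_s<\theta}\theta_sx_s\ge\max_{q\in\mathcal Q}\sum_cq_c\,b_{\nu_c}(\theta)-2\gamma^2 .$$
Integrate over $(\gamma,\infty)$ against $d\theta/\theta^2$. The left side integrates to at most $\sum_sx_s$, and $b_{\nu_c}$ vanishes on $(0,\gamma]$. Hence
$$R\ge\mathcal R(\mu+\gamma)-2\gamma-o(1).$$
The function $\mathcal R$ is finite on $(0,\infty)$, and it is convex because profiles can be mixed. It is therefore continuous. Let $\gamma\to0$. ∎

Theorem 6 has two consequences for the threshold.

First, the proofs of Theorem 3 and of Theorem 4, Part 1, preserve linearity of the placement. The limiting memory-sharing rate under linear placement is thus that of a single uniform library, which by (8) is $\varphi(\mu)$. Among linear placements, the gain in Theorem 4, Part 3, therefore occurs at every $\mu\in(0,1)$.

Second, consider one library type with two classes, where $\pi_2\le a_2$. Let $q$ be the point of $\mathcal Q$ nearest to $a$, and take the levels (5). Fixing this $q$ in (8) and using Jensen's inequality gives
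$$\mathcal R(\mu)\ge\sum_cq_c\varphi(\theta_c).$$
Placing each class at its single level $\theta_c$ gives equality. Indeed, either the two levels are equal, or $q_2$ is maximal in $\mathcal Q$ and $b_{\nu_2}\ge b_{\nu_1}$. This proves the formula of Section II. By Theorem 5, the same value is optimal over all codes whenever $\theta_2\ge1/2$.

## VI. Conclusion

For large libraries with equally many files that satisfy (3), we determined exactly when memory-sharing is asymptotically optimal at all cache sizes under random requests. The total skewness must not exceed $\ln K+o(L)$. For class networks we found the limiting tradeoff under linear placement. For arbitrary codes we proved that memory-sharing is asymptotically optimal in the worst case for unequal libraries that are all at least half cached.

We have not addressed the conjecture of [2] for finite networks. Nor have we shown that (8) holds for nonlinear placement in general. Even for one library, that would require proving $r(\mu)=\varphi(\mu)$ for $\mu<1/2$.
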